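# The Exact Threshold for Robustness to the Composition of L-infinity and Spatial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rowe, Thérien, Czarnecki and Zhang studied an adversary that composes a rotation/translation (RT) with $\ell_\infty$ noise, in a $d$-dimensional model with one strong feature and many weak ones. Their theorem says that linear classifiers cannot beat random guessing when the strong feature can be moved to $N=d/8$ positions. It leaves open whether nonlinear classifiers can. We settle this question for all values of the parameters, by giving a closed-form necessary and sufficient condition for every classifier to have robust accuracy at most $1/2$. In their setting, if the strong feature is correct with probability $p<1$, the condition holds once $N\ge 1+1.74\sqrt d\,\log\frac{p}{1-p}$. We also determine the optimal robust accuracy for every $N$, up to an error that vanishes with the $\ell_\infty$ budget. The formula shows that nonlinear classifiers far outperform linear ones when $1\ll N\ll 1/\epsilon$, where $\epsilon$ is that budget. It also shows that composing the two attacks is asymptotically as strong as taking their union with twice the spatial budget.

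## 1 Introduction

A slightly rotated image with a little added noise still has its original label. A robust classifier should therefore withstand both changes at once. Rowe et al. [1] found this to be hard in practice, and supported the finding with a theorem in the statistical model of Tsipras et al. [2]. The theorem rules out nontrivial robust accuracy for linear classifiers when the spatial budget is a constant fraction of the dimension. Its authors point out that deeper networks might escape it.

A statement about linear classifiers cannot tell us whether the obstacle lies in the architecture or in the data. There is good reason to suspect the architecture. In this model the strong feature equals $\pm1$ exactly, while the weak features are continuous, so a nonlinear classifier can search for it wherever it has been moved. We determine exactly when an adversary can defeat every such search. Our contributions are as follows:

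- We find the exact set of parameters for which some classifier has robust accuracy above $1/2$ (Theorem 4.1). For fixed $p<1$, this extends the impossibility result of [1] from linear classifiers to all classifiers, and lowers its spatial budget from $d/8$ to $O(\sqrt d)$.
- We compute the optimal robust accuracy against both the composition and the union, up to an error $O(\sqrt{\epsilon\log(1/\epsilon)})$ that is uniform in the other parameters (Theorem 4.3).
- We compare these values with the exact linear optimum (Proposition 4.4). The comparison also corrects the range of dimensions in the theorem of [1].

## 2 Related work

Tsipras et al. [2] introduced the distribution studied here, together with the $\ell_\infty$ attack that shifts the means of the weak features. Tramèr and Boneh [3] modelled an RT adversary as one that hides the strong feature among $N$ positions. For every classifier, they proved that the average of the $\ell_\infty$ risk and the RT risk is at least $1/2-O(1/\sqrt N)$. Their result replaces the binary strong feature by a Gaussian one, and Theorem 4.3 shows that it does not carry over to the binary model. Kamath et al. [4] proved a trade-off between $\ell_\infty$ robustness and robustness to random cyclic shifts that leave the strong feature in place. The closest work is [1], whose distribution and adversary we keep. We know of no earlier sharp result for nonlinear classifiers in that setting.

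Our upper bounds use the principle that a coupling of the two classes limits the robust accuracy of every classifier. This is due to Bhagoji et al. [5] and Pydi and Jog [6]. Our contribution is to construct the couplings, which have to disguise a planted point as part of a random sample. That task is reminiscent of the extra head problem [7] and of insertion tolerance for point processes [8], although we use no results from those areas.

## 3 Preliminaries

Inputs are vectors $x=(x_0,\dots,x_{d-1})$. Fix an RT budget $2\le N\le d$, and write $n=N-1$ and $\mathcal R=\{0,\dots,n\}$. Following [1], an RT transformation is a map $\tau_j$, $j\in\mathcal R$, that exchanges coordinates $0$ and $j$. As in their proof, $N$ includes the original position. The reachable regions for the composition and the union are

$$
\mathcal A^{\circ}(x)=\bigcup_{j\in\mathcal R}\mathbb B_\infty(\tau_jx,\epsilon),\qquad
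\mathcal A^{\cup}(x)=\mathbb B_\infty(x,\epsilon)\cup\{\tau_jx: j\in\mathcal R\},
$$

where the balls are closed. A classifier is a Borel map $f:\mathbb R^d\to\{-1,1\}$. Its robust accuracy is

$$
\Pr\big[f(x')=Y\text{ for all }x'\in\mathcal A(X)\big].
$$

This event is the complement of a projection of a Borel set, so it is universally measurable. We write $\mathrm{OPT}^\circ$ and $\mathrm{OPT}^\cup$ for the supremum over all classifiers. Both are at least $1/2$, the value for a constant classifier.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, logarithms are natural, and $[z]_+=\max\{z,0\}$.

## 4 On the Limits of Compositional Robustness with Arbitrary Classifiers

### 4.1 Statistical Setting

The label $Y$ is uniform on $\{-1,1\}$. Given $Y=y$, the features are independent, with

$$
X_0=\begin{cases}y&\text{w.p. }p,\\-y&\text{w.p. }1-p,\end{cases}
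\qquad X_i\sim\mathcal N(y\eta,1),\quad 1\le i\le d-1 .
$$

Here $1/2\le p\le1$ and $\eta>0$. The theorem of [1] concerns $\epsilon=2\eta$, $\eta\ge1/\sqrt d$ and $N=d/8$. Our main theorem needs none of these restrictions.

**Theorem 4.1 (Exact threshold for nontrivial $\ell_\infty\circ\mathrm{RT}$ robustness).** *Suppose that $\eta\le\epsilon<1$, and let*

$$
\gamma=\left(\frac{\Phi(1+\eta-2\epsilon)}{\Phi(1-\eta)}\right)^{N-1},\qquad \Delta=\big[p\gamma-(1-p)\big]_+ .
$$

*Then*

$$
\frac12+\frac{\Phi(1-\eta)^{N-1}\Delta}{2}\ \le\ \mathrm{OPT}^\circ\ \le\ \frac12+\frac\Delta2 . \tag{1}
$$

*In particular, no classifier has robust accuracy above $1/2$ if and only if*

$$
p\,\Phi(1+\eta-2\epsilon)^{N-1}\le(1-p)\,\Phi(1-\eta)^{N-1}. \tag{2}
$$

*In the remaining cases, $\mathrm{OPT}^\circ>1/2$ if $\epsilon<\eta$, and $\mathrm{OPT}^\circ=1/2$ if $\epsilon\ge\max\{\eta,1\}$.*

Condition (2) has a simple meaning. Consider the classifier that outputs $-1$ exactly when $\min_{j\in\mathcal R}x_j\le-1+\epsilon$. Condition (2) says that this one classifier does not beat random guessing, and the theorem says that then no classifier does. The proof is in Appendix A. There we also show that the upper bound in (1) holds when swaps are replaced by cyclic translations of the whole image.

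For the parameters of [1], the theorem gives the following.

**Corollary 4.2.** *Let $\epsilon=2\eta$ and $\eta\ge1/\sqrt d$. If $p<1$ and*

$$
N\ge1+1.74\sqrt d\,\log\frac p{1-p},
$$

*then no classifier has robust accuracy above $1/2$ against the composition. For all $p\le 1$ and all $N$,*

$$
\mathrm{OPT}^\circ\le\tfrac12+\tfrac12e^{-0.575(N-1)/\sqrt d}.
$$

The dependence on $p$ cannot be removed, since (2) always fails at $p=1$.

### 4.2 Optimal accuracy below the threshold

When $\epsilon$ is small, we can identify the optimal accuracy itself, for both threat models.

**Theorem 4.3 (Optimal accuracy for the composition and the union).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/4$. Put $r=2\epsilon$ for the composition and $r=\epsilon$ for the union, and assume $2\eta\le r$. Then for all $p$, $N$ and $d$,*

$$
\left|\mathrm{OPT}-\max\left\{\frac12,\ \frac p2\Big(1+e^{-2\varphi(1)\,r\,(N-1)}\Big)\right\}\right|\le C\sqrt{\epsilon\log(1/\epsilon)} .
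$$

The proof is in Appendix B. The choice $\epsilon=2\eta$ satisfies the hypothesis for both adversaries. Tramèr and Boneh [3, Theorem 4] showed that combining the two attacks is strictly stronger than taking their union, for certain linear classifiers. Theorem 4.3 measures the difference for optimal classifiers in the present model: it amounts to a factor of two in $N$.

### 4.3 Comparison with linear classifiers

Rowe et al. identified uniform weights on $\mathcal R$ as the extremal linear classifier. The next statement is essentially their calculation, extended to general budgets. Appendix C gives a short proof.

**Proposition 4.4.** *Let $\epsilon\ge\eta$ and $\mu=\epsilon+n(\epsilon-\eta)$. The best robust accuracy of a classifier $\operatorname{sign}(w^Tx)$ against the composition is*

$$
\max\left\{\frac12,\ p\,\Phi\Big(\frac{1-\mu}{\sqrt n}\Big)+(1-p)\,\Phi\Big(\frac{-1-\mu}{\sqrt n}\Big)\right\},
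$$

*where $w=0$ counts as a constant classifier. This value is at most $\frac12+(2\pi n)^{-1/2}$, and it equals $\frac12$ if $\mu\ge1$.*

For $\epsilon=2\eta$ we have $\mu=\eta(N+1)$. In [1], a sign slip in solving for $\alpha_1$ turns this into $\eta(N+3)$, which affects small dimensions. For $d=24$, $N=3$, $\eta=1/\sqrt{24}$ and $p=1$, the linear optimum is about $0.55$. Their theorem is valid for $d\ge48$, since then $d/8+1\ge\sqrt d$.

### 4.4 Takeaways

Fix $1/2<p<1$ and put $L=\log\frac p{1-p}$. Let $\epsilon=2\eta\to0$ and $\eta N\to\lambda\in(0,\infty)$. The best linear accuracy tends to $1/2$ for every $\lambda$. For arbitrary classifiers there are two transitions, at

$$
\lambda_1=\frac{L}{8\varphi(1)}\approx0.517L,\qquad \lambda_2=\frac{\Phi(1)L}{2\varphi(1)}\approx1.739L .
$$

| Spatial budget | Optimal accuracy against the composition |
|---|---|
| $\lambda<\lambda_1$ | tends to $\frac p2\big(1+e^{-8\varphi(1)\lambda}\big)>\frac12$ |
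| $\lambda_1\le\lambda<\lambda_2$ | eventually exceeds $\frac12$, but tends to $\frac12$ |
| $\lambda>\lambda_2$ | eventually equals $\frac12$ exactly |

For small $\lambda$, nonlinearity raises the accuracy from about $1/2$ to nearly $p$. At the budget $N=d/8$ of [1], it gives no gain at all once $d$ is large.

## 5 Conclusion

We have characterized when compositional robustness is possible in the setting of [1]. Beyond an explicit spatial budget, the obstacle lies in the distribution, and no architecture or training method can overcome it. Below that budget, we have determined the optimal accuracy asymptotically. Its exact value there for fixed $\epsilon$ remains open, as does the exact threshold for the union.

## A Proof of Theorem 4.1

**Theorem 4.1 (Restated).** *If $\eta\le\epsilon<1$, then $\Phi(1-\eta)^n\Delta\le2\,\mathrm{OPT}^\circ-1\le\Delta$. If $\epsilon<\eta$, then $\mathrm{OPT}^\circ>1/2$. If $\epsilon\ge\max\{\eta,1\}$, then $\mathrm{OPT}^\circ=1/2$.*

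*Proof.* The main task is to pair a positive example having $x_0=1$ with a negative example having $x_0=-1$. In each example, one weak feature will stand in for the strong feature of the other. Selecting that weak feature leaves a gap in the distribution of the remaining ones. We show that both gaps can be closed within the $\ell_\infty$ budget.

Let $P_y$ be the law of $X$ given $Y=y$. Call two inputs *confusable* if their reachable regions meet. With $r=2\epsilon$ for the composition and $r=\epsilon$ for the union, $x$ and $x'$ are confusable whenever

$$
\|x-x'\|_\infty\le2\epsilon\qquad\text{or}\qquad\|\tau_jx-x'\|_\infty\le r\ \text{ for some }j\in\mathcal R. \tag{3}
$$

Indeed, the midpoint of the two vectors being compared is reachable from both inputs. The exception is the second case for the union, where $\tau_jx$ itself is reachable from both.

Our first lemma holds for either threat model.

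**Lemma A.1.** *Let $t\in(0,1]$ satisfy $pt\ge1-p$. Suppose that two equally likely classes have laws*

$$
pt\,E_y+p(1-t)\,F_y+(1-p)\,G_y,\qquad y=\pm1,
$$

*where $E_y,F_y,G_y$ are probability measures. Suppose that each of the pairs $(E_+,G_-)$, $(G_+,E_-)$ and $(F_+,F_-)$ has an almost surely confusable coupling. The last is not required if $t=1$. Then every classifier has robust accuracy at most $p(1+t)/2$.*

*Proof.* Let $S_y$ be the set of inputs whose entire reachable region is labelled $y$. No point of $S_+$ is confusable with a point of $S_-$. Hence

$$
E_y(S_y)+G_{-y}(S_{-y})\le1,\qquad F_+(S_+)+F_-(S_-)\le1 .
$$

Twice the robust accuracy equals

$$
(pt-1+p)\sum_yE_y(S_y)+(1-p)\sum_y\big(E_y(S_y)+G_{-y}(S_{-y})\big)+p(1-t)\sum_yF_y(S_y).
$$

This is at most $2(pt-1+p)+2(1-p)+p(1-t)=p(1+t)$. ∎

Now assume $\eta\le\epsilon<1$, and set

$$
\theta=1-\eta,\qquad\rho=2(\epsilon-\eta),\qquad\kappa=\frac{\Phi(\theta-\rho)}{\Phi(\theta)} .
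$$

Then $0\le\rho<2\theta$ and $\gamma=\kappa^n$. For $a\in(0,1]$, let

$$
D(a,w)=w-\Phi^{-1}(a\Phi(w))\ge0 .
$$

For a centre $c\in\mathbb R$, define a map that opens a gap around $c$, and a score that increases towards $c$:

$$
T_{c,a}(w)=\begin{cases}w-D(a,w),&w\le c,\\ w+D(a,-w),&w>c,\end{cases}
\qquad
s_c(w)=\begin{cases}\Phi(w)/\Phi(c),&w\le c,\\ \Phi(-w)/\Phi(-c),&w>c.\end{cases}
$$

The map $T_{c,a}$ keeps each point on its side of $c$ and multiplies its score by $a$. In particular, $T_{c,1}$ is the identity. In what follows, $W_1,W_2,\dots$ are independent standard normals.

**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be independent standard normals, and let $U=(\max_i s_c(Z_i))^n$. Then $U$ is uniform on $[0,1]$. For $u\in(0,1]$ and $a=u^{1/n}$:*

1. *Given $U\le u$, the vector $Z$ has the law of $(T_{c,a}(W_i))_{i\le n}$.*
2. *Given $U=u$, the vector $Z$ has the law obtained from $(T_{c,a}(W_i))_{i\le n}$ by overwriting an independent, uniformly chosen coordinate. The new value is, independently, $c-D(a,c)$ with probability $\Phi(c)$ and $c+D(a,-c)$ otherwise.*

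*Proof.* Each $Z_i$ is determined by its side of $c$ and its score. These are independent, and the score is uniform on $[0,1]$. So $U$ is uniform. Given that the largest score is at most $a$, the scores are independent and uniform on $[0,a]$. Given that it equals $a$, its index is uniform, and the other scores are independent and uniform on $[0,a]$. Neither conditioning affects the sides. Finally, the two points with score $a$ are $c-D(a,c)$ and $c+D(a,-c)$. ∎

The next lemma is what makes the threshold exact. It controls the combined displacement caused by two gaps through the single product $ab$.

**Lemma A.3.** *Let $a,b\in(0,1]$ satisfy $ab\ge\kappa$. Then:*

1. *$D(a,w)\le\rho$ and $D(b,w)\le\rho$ for all $w\le\theta$.*
2. *$|T_{-\theta,a}(w)-T_{\theta,b}(w)|\le\rho$ for all $w\in\mathbb R$.*

*Proof.* The function $h=\varphi/\Phi$ is positive and decreasing, because $1/h(w)=\int_0^\infty e^{wv-v^2/2}\,dv$. Sliding an interval to the right therefore cannot increase the integral of $h$ over it. Since $h=(\log\Phi)'$,

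$$
\int_{w-D(a,w)}^{w}h=\log\frac1a,\qquad\int_{\theta-\rho}^{\theta}h=\log\frac1\kappa .
$$

For part 1, slide the first interval until it ends at $\theta$. This gives

$$
\int_{\theta-D(a,w)}^\theta h\le\log\frac1a\le\log\frac1\kappa,
$$

so $D(a,w)\le\rho$. The same argument applies to $b$.

For part 2, the difference $T_{-\theta,a}(w)-T_{\theta,b}(w)$ equals $D(b,w)-D(a,w)$ when $w\le-\theta$. It equals $D(a,-w)-D(b,-w)$ when $w>\theta$. In both cases it is a difference of two numbers in $[0,\rho]$, by part 1.

When $-\theta<w\le\theta$, the difference is $D(a,-w)+D(b,w)\ge0$. Suppose that it exceeds $\rho$. Since $\rho<2\theta$, we can choose

$$
0\le\alpha\le D(a,-w),\qquad0\le\beta\le D(b,w),\qquad\rho<\alpha+\beta\le2\theta .
$$

Consider the intervals $I_a=[-w-\alpha,-w]$ and $I_b=[w-\beta,w]$. Because $\alpha+\beta\le2\theta$, at least one of the following holds.

- $-w\le\theta-\beta$. In this case, slide $I_b$ to end at $\theta$ and $I_a$ to end at $\theta-\beta$.
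- $w\le\theta-\alpha$. In this case, slide $I_a$ to end at $\theta$ and $I_b$ to end at $\theta-\alpha$.

In either case neither interval moves left, and afterwards they tile $[\theta-\alpha-\beta,\theta]$. Hence

$$
\log\frac1{ab}\ge\int_{I_a}h+\int_{I_b}h\ge\int_{\theta-\alpha-\beta}^{\theta}h>\log\frac1\kappa ,
$$

which contradicts $ab\ge\kappa$. ∎

**Upper bound.** Let $t=\max\{\gamma,(1-p)/p\}\in(0,1]$. Under $P_y$, define

$$
U_y=\Big(\max_{1\le i\le n}s_{-y\theta}(X_i-y\eta)\Big)^n .
$$

This variable is uniform on $[0,1]$ and independent of $X_0$. Let $E_y$, $F_y$ and $G_y$ be $P_y$ conditioned, respectively, on

$$
\{X_0=y,\ U_y\le t\},\qquad\{X_0=y,\ U_y>t\},\qquad\{X_0=-y\}.
$$

These events have the probabilities required in Lemma A.1. We now construct the three couplings $(X^+,X^-)$. In each of them we set $X_i^\pm=\pm\eta+W_i$ for $i>n$. These coordinates differ by $2\eta\le2\epsilon$.

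*The pair $(E_+,G_-)$.* Let $a=t^{1/n}\ge\kappa$. Set $X_0^+=X_0^-=1$, and

$$
X_i^+=\eta+T_{-\theta,a}(W_i),\qquad X_i^-=-\eta+W_i\qquad(1\le i\le n).
$$

The marginals are correct by Lemma A.2(1). Lemma A.3(2) with $b=1$ gives $\|X^+-X^-\|_\infty\le2\eta+\rho=2\epsilon$.

*The pair $(G_+,E_-)$.* Negate both vectors of the previous coupling and exchange their roles.

*The pair $(F_+,F_-)$, when $t<1$.* Draw $u$ uniformly from $(t,1)$ and put $u'=1+t-u$. Then $u'$ is also uniform on $(t,1)$, and

$$
uu'-t=(1-u)(u-t)\ge0 .
$$

So $a=u^{1/n}$ and $b=(u')^{1/n}$ satisfy $ab\ge t^{1/n}\ge\kappa$. Independently, draw $J$ uniformly from $\{1,\dots,n\}$. Set $X_0^+=1$ and $X_0^-=-1$, and

$$
X_i^+=\eta+T_{-\theta,a}(W_i),\qquad X_i^-=-\eta+T_{\theta,b}(W_i)\qquad(1\le i\le n,\ i\ne J).
$$

Let $X_J^+-\eta$ be the overwriting value of Lemma A.2(2) for centre $-\theta$ and parameter $a$. Let $X_J^-+\eta$ be the one for centre $\theta$ and parameter $b$. By that lemma, the marginals are $F_+$ and $F_-$.

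By Lemma A.3(1), the two overwriting values lie within $\rho$ of $-\theta$ and $\theta$, respectively. Since $\eta-\theta=-1+2\eta$,

$$
|X_J^+-X_0^-|\le2\eta+\rho=2\epsilon,\qquad|X_0^+-X_J^-|\le2\eta+\rho=2\epsilon .
$$

By Lemma A.3(2), $|X_i^+-X_i^-|\le2\epsilon$ for $1\le i\le n$ with $i\ne J$. Thus $\|\tau_JX^+-X^-\|_\infty\le2\epsilon$.

All three couplings satisfy (3). Lemma A.1 gives

$$
\mathrm{OPT}^\circ\le\frac{p(1+t)}2=\frac12+\frac{pt-(1-p)}2=\frac12+\frac\Delta2 .
$$

**Lower bound.** Let $f(x)=-1$ if $\min_{j\in\mathcal R}x_j\le-1+\epsilon$, and $f(x)=1$ otherwise. Swaps do not affect $f$.

A positive example is robustly correct exactly when $\min_{j\in\mathcal R}x_j>-1+2\epsilon$. As $\epsilon<1$, this has probability $p\,\Phi(1+\eta-2\epsilon)^n$. A negative example is robustly correct exactly when $\min_{j\in\mathcal R}x_j\le-1$. This has probability $1-(1-p)\Phi(1-\eta)^n$. The robust accuracy of $f$ is therefore

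$$
\frac12+\frac12\Phi(1-\eta)^n\big(p\gamma-(1-p)\big).
$$

Taking the better of $f$ and a constant classifier completes the proof of (1), and hence of the criterion (2).

**Remaining cases.** If $\epsilon<\eta$, fix $v>1+\epsilon$ and predict $1$ exactly when $\max_{j\in\mathcal R}x_j>v$. The robust accuracy is

$$
\tfrac12\big(1-\Phi(v+\epsilon-\eta)^n+\Phi(v-\epsilon+\eta)^n\big)>\tfrac12 .
$$

If $\epsilon\ge\max\{\eta,1\}$, the adversary can set $x_0=0$ and subtract $y\eta$ from each weak feature. The resulting input is independent of the label. ∎

*Proof of Corollary 4.2.* If $\eta\ge1/2$, the last case of the theorem applies. Otherwise,

$$
\log\frac1\gamma=n\int_{1-3\eta}^{1-\eta}h\ \ge\ 2h(1)\,\eta n\ \ge\ \frac{0.575\,n}{\sqrt d},
$$

because $h(1)>0.2875$. The first claim follows from (2) and $0.575\cdot1.74>1$. The second follows from (1) and $\Delta\le\gamma$. ∎

**Remark A.4 (Translations).** Replace the swaps by permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_n$ of all $d$ positions, where $\pi_j$ moves entry $i$ to position $\pi_j(i)$. Assume that the $N$ positions $\pi_j(0)$ are distinct, and that the $N$ positions $\pi_j^{-1}(0)$ are distinct. Distinct cyclic translations of a grid have this property. Then the upper bound in (1) still holds.

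To see this, compute $U_+$ from the positions $\pi_j^{-1}(0)$ and $U_-$ from the positions $\pi_j(0)$, for $1\le j\le n$. The first two couplings are built as before on these positions. In the third, overwrite position $\pi_J^{-1}(0)$ of $X^+$ and position $\pi_J(0)$ of $X^-$. For each $i\notin\{0,\pi_J^{-1}(0)\}$, generate $X_i^+$ and $X^-_{\pi_J(i)}$ from the same $W_i$. At a position that does not enter $U_+$ (respectively $U_-$), use $1$ in place of $a$ (respectively $b$). This can only increase the product of the two parameters, so Lemma A.3 still applies. The permuted $X^+$ is then within $2\epsilon$ of $X^-$.

## B Proof of Theorem 4.3

**Theorem 4.3 (Restated).** *Let $0<\epsilon\le1/4$ and $2\eta\le r$, where $r=2\epsilon$ for the composition and $r=\epsilon$ for the union. Then*

$$
\mathrm{OPT}=\max\Big\{\tfrac12,\ \tfrac p2\big(1+e^{-2\varphi(1)rn}\big)\Big\}+O\Big(\sqrt{\epsilon\log(1/\epsilon)}\Big).
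$$

*Proof.* All implied constants are absolute. By enlarging them, we may assume that $r$ is smaller than any fixed constant. For a standard normal $W$, let

$$
H_v(m)=\Pr\big[|W+v+1|>m\big]^n .
$$

Let $0\le v\le r$. Since $\varphi$ is Lipschitz, $\Pr[|W+v+1|\le r]=2\varphi(1)r(1+O(r))$. Writing $z=2\varphi(1)rn$, we obtain, uniformly in $n$,

$$
H_v(r)=e^{-z(1+O(r))}=e^{-z}+O(rze^{-z/2})=e^{-z}+O(r). \tag{4}
$$

**Lower bound.** We label as $-1$ exactly those points that are reachable from an input with $x_0=-1$. For the composition, these are the points with $|x_j+1|\le\epsilon$ for some $j\in\mathcal R$. For the union, they are the points with $|x_0+1|\le\epsilon$, or with $x_j=-1$ for some $j\in\mathcal R$.

Every input with $x_0=-1$ is robustly labelled $-1$. Every input with $x_0=1$ and $\min_{1\le j\le n}|x_j+1|>r$ is robustly labelled $1$. The robust accuracy is thus at least $\frac p2(1+H_\eta(r))$. Together with (4) and the constant classifier, this proves the lower bound.

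**Upper bound.** Let $n_0=\lceil\log(1/r)/(4\varphi(1)r)\rceil$. The optimal accuracy is nonincreasing in $n$, and the claimed main term varies by at most $\sqrt r$ over $n\ge n_0$. It therefore suffices to treat $n\le n_0$, and to prove the bound with error $O(r\sqrt n)$.

We use a standard consequence of Pinsker's inequality. If two laws have Kullback–Leibler divergence $O(r^2)$, their $k$-fold products are within $O(r\sqrt k)$ in total variation. This applies to $\mathcal N(\pm\eta,1)$ and $\mathcal N(0,1)$. It also applies to two laws whose density ratio is uniformly $1+O(r)$, since the divergence is at most the $\chi^2$ divergence.

For $c=\pm1$ and $0\le m\le r$, let $\nu_{c,m}$ be the law of $W$ given $|W-c|>m$, and define

$$
V_{c,m}(w)=w+m\operatorname{sign}(w-c)\,\big[1-|w-c|\big]_+ .
$$

**Lemma B.1.** *The law of $V_{c,m}(W)$ has density $1+O(r)$ with respect to $\nu_{c,m}$. Moreover, for all $w$,*

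$$
|V_{c,m}(w)-w|\le m,\qquad|V_{-1,m}(w)-V_{1,m}(w)|\le m .
$$

*Proof.* The map $V_{c,m}$ is a bijection from $\mathbb R\setminus\{c\}$ onto $\{w:|w-c|>m\}$. It is the identity where $|w-c|\ge1$. Elsewhere it has slope $1-m$ and moves points by at most $m$, within $[-2,2]$. So $V_{c,m}(W)$ has density $(1+O(r))\varphi$ on this image, and the same is true of $\nu_{c,m}$. For the last inequality, note that $V_{-1,m}$ moves only negative points and $V_{1,m}$ moves only positive points. ∎

Let $P'_y$ be $P_y$ with the means of $X_1,\dots,X_n$ set to zero. This changes the law by $O(r\sqrt n)$ in total variation. Under $P'_y$, let

$$
M_y=\min_{1\le i\le n}|X_i+y| .
$$

By symmetry, $\Pr[M_y>m]=H_0(m)$ for both labels. Set $t=\max\{H_0(r),(1-p)/p\}$, and choose $m_0\in[0,r]$ with $H_0(m_0)=t$. Let $E_y$, $F_y$ and $G_y$ be $P'_y$ conditioned, respectively, on

$$
\{X_0=y,\ M_y>m_0\},\qquad\{X_0=y,\ M_y\le m_0\},\qquad\{X_0=-y\}.
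$$

Under $E_y$, the coordinates $X_1,\dots,X_n$ are independent with law $\nu_{-y,m_0}$. Under $F_y$, which is needed only if $t<1$, they can be generated as follows. Draw $m\in[0,m_0]$ from the conditional law of $M_y$, which is the same for both labels. Draw a uniform index $J$, and set $X_J=-y\pm m$ with the appropriate conditional probabilities. Draw the other $n-1$ coordinates independently from $\nu_{-y,m}$.

In these two descriptions, replace each draw from a law $\nu_{c,m}$ by $V_{c,m}(W_i)$. Call the resulting laws $\widetilde E_y$ and $\widetilde F_y$. By Lemma B.1, applied conditionally on $m$, $J$ and $X_J$ in the second case, the law

$$
\widetilde P_y=pt\,\widetilde E_y+p(1-t)\,\widetilde F_y+(1-p)\,G_y
$$

is within $O(r\sqrt n)$ of $P_y$ in total variation.

We couple these laws by using the same $W_i$ in both classes. Coordinates $i>n$ then differ by $2\eta\le r$.

- For $(\widetilde E_y,G_{-y})$, the strong features agree. Lemma B.1 gives $\|X^+-X^-\|_\infty\le r\le2\epsilon$.
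- For $(\widetilde F_+,\widetilde F_-)$, we also use the same $m$ and $J$. Then $|X_J^+-X_0^-|=|X_0^+-X_J^-|=m\le r$. Lemma B.1 handles the other coordinates, so $\|\tau_JX^+-X^-\|_\infty\le r$.

By (3) and Lemma A.1, every classifier has robust accuracy at most $p(1+t)/2$ under the laws $\widetilde P_y$. Robust accuracy is the average of the probabilities of the two fixed sets $S_+$ and $S_-$. Returning to $P_y$ therefore changes it by $O(r\sqrt n)$, and

$$
\mathrm{OPT}\le\max\Big\{\tfrac12,\ \tfrac p2\big(1+H_0(r)\big)\Big\}+O(r\sqrt n).
$$

Applying (4) finishes the proof. ∎

## C Proof of Proposition 4.4

*Proof.* For $s\ge0$, let

$$
g(s)=p\,\Phi\big((1-\mu)s\big)+(1-p)\,\Phi\big(-(1+\mu)s\big).
$$

We must show that the linear optimum is $\max\{g(0),g(1/\sqrt n)\}$. Write $B=YX_0$.

A constant classifier attains $g(0)=1/2$. The classifier $\operatorname{sign}(\sum_{j\in\mathcal R}x_j)$ is unaffected by swaps. Its worst-case margin has the law of $B-\mu+\sqrt n\,W$, with $W$ an independent standard normal, so it attains $g(1/\sqrt n)$.

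Now let $w\ne0$, and choose $i\in\mathcal R$ minimizing $|w_i|$. Put $\sigma^2=\sum_{j\ne i}w_j^2$, which is positive because $N\ge2$. Consider the attack that applies $\tau_i$ and then subtracts $\epsilon Y\operatorname{sign}(w)$. The resulting margin has the law of $w_iB+\sigma W-K$, where

$$
K=\epsilon\|w\|_1-\eta\sum_{j\ne i}w_j\ \ge\ \epsilon|w_i|+(\epsilon-\eta)\sum_{j\ne i}|w_j|\ \ge\ 0 .
$$

If $w_i=0$, the accuracy is at most $1/2$. Otherwise, rescale so that $|w_i|=1$. The choice of $i$ then gives $K\ge\mu$ and $\sigma\ge\sqrt n$. Since $p\ge1/2$, the variable $B$ stochastically dominates $w_iB$. So the robust accuracy is at most $g(1/\sigma)$. Finally,

$$
g'(s)=\varphi\big((1+\mu)s\big)\Big(p(1-\mu)e^{2\mu s^2}-(1-p)(1+\mu)\Big).
$$

If $\mu\ge1$, then $g$ is nonincreasing and the optimum is $1/2$. If $\mu<1$, the second factor is increasing in $s$, so $g'$ can change sign only from negative to positive. In both cases the maximum of $g$ on $[0,1/\sqrt n]$ is attained at an endpoint, which proves the formula. The stated upper bound follows from

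$$
g(1/\sqrt n)\le\Phi(1/\sqrt n)\le\tfrac12+(2\pi n)^{-1/2}. \qquad ∎
$$
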